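# The Exact Price of Goal-Reaching Guarantees in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned policy can be forced to reach a goal set by handing control to a certified fallback policy. This article determines how much performance that guarantee costs when the dynamics are unknown. Let $\varphi(x)$ bound the cost of recovery by the fallback policy after arbitrary actions have spent cost $x$, and let $I(B)=\int_0^B dx/\varphi(x)$. Three results are proved.

First, a model-free wrapper keeps the expected cost within the factor $\Gamma(B)=1/(1-e^{-I(B)})$ of the smaller of $B$ and the cost of the learned policy. No wrapper improves this trade-off, even with an exact critic. Second, the same constant $\Gamma(\infty)$ is the exact limit of what training can achieve. The optimal cost can be learned on all problems with recovery bound $\varphi$, with the goal reached in every training episode, if and only if $\int^\infty dx/\varphi(x)=\infty$. Third, the minimax regret of selecting among $N$ uncertified policies over $n$ episodes is determined for every $\varphi$, up to logarithmic factors. If $\varphi$ has slope $\gamma$, the rate is $\sqrt{Nn}$ for $\gamma\le1$ and $N^{1/(\gamma+1)}n^{\gamma/(\gamma+1)}$ for $\gamma>1$.

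## 1. Introduction

Reinforcement learning (RL) produces controllers that often perform well but carry no certificate. Classical design supplies controllers that carry a certificate but may perform poorly. It is natural to run a learned *base policy* and keep a certified *fallback policy* in reserve.

Malaniya, Bolychev, and Osinenko [1] pose the resulting problem: improve on the fallback policy, without a model, while keeping its goal-reaching property. Their CALF-Wrapper provably keeps that property, and its performance is studied experimentally. They also ask for a learning method that reaches the goal throughout training and ultimately maximizes the return.

The obstacle to a performance guarantee is that an intervention is itself costly. A good policy may pass through states from which the fallback policy recovers only at great expense. Intervening early destroys the advantage of a good policy. Intervening late allows a bad policy to increase the cost of recovery. This article shows that one integral measures this conflict, both in deployment and in learning.

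### 1.1 Related Work

Switching to a certified controller goes back to the Simplex architecture [3]. The method of [2] transfers control from a goal-reaching controller to a neural policy during training and analyzes the resulting goal-reaching behavior.

Performance guarantees are known under additional structure. Li et al. [4] prove stability and a competitive ratio for systems close to a known linear model. The trade-offs of [5] use a baseline policy with a robustness property. Online switching control [6] bounds the regret against exponentially stabilizing controllers along one trajectory. Minimax regret is known for stochastic shortest path problems with finitely many states and bounded stage costs [7]. In countable state spaces, [8] and [9] learn on a finite core and apply a stabilizing policy outside it, with Lyapunov conditions that make the truncation error small.

The closest statistical model is the bandit problem with restarts of Cayci, Eryilmaz, and Srikant [10]. There, aborting at time $x$ costs at most $x$, and completion times have finite fourth moments. The phase transition found here occurs at the boundary of the first restriction.

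| Approach | Principal requirements | Performance statement |
|---|---|---|
| CALF-Wrapper [1] | Fallback policy and critic | Empirical |
| Model-based advice [4] | Nearly linear known model | Upper bound on a cost ratio |
| Finite cores [8], [9] | Countable states, Lyapunov conditions | Near-optimal average performance |
| Restart bandits [10] | Recovery cost at most $x$, finite moments | Regret upper bounds |
| This article | Recovery cost of arbitrary growth | Exact ratios, learnability criterion, minimax regret |

Several tools have known antecedents. For constant $\varphi$, the random budget of Section 3 and its trade-off reduce to those of randomized ski rental [12]–[14]. The hard instances use nonminimal solutions of Bellman's equation, as studied by Bertsekas [15]. The regret algorithm uses log-barrier mirror descent [16], [17]. Its tail estimate is a self-improvement argument in the spirit of Gehring's lemma [18]. The exponent $\gamma/(\gamma+1)$ matches that of heavy-tailed bandits [11], although no moment condition is imposed here.

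### 1.2 Key Contributions

- **An optimal wrapper (Theorem 1).** The entire frontier between worst-case cost and cost relative to the base policy is determined, with exact constants.
- **A criterion for learnability (Theorem 2 and Corollary 1).** One learner, which does not know $\varphi$, reaches the goal in every episode and converges to within the factor $\Gamma(\infty)$ of the optimal cost. No learner guarantees a smaller factor.
- **The minimax regret (Theorem 3).** One formula gives the rate for every $\varphi$, up to logarithmic factors. Linear growth of the recovery cost can already rule out square-root regret.

## 2. Problem Statement

### 2.1 Markov Decision Process

The state space $\mathbb S\subseteq\mathbb R^{d_s}$ is Borel, and the action space $\mathbb A\subset\mathbb R^{d_a}$ is compact. The initial law is $p_0$ and the transition kernel is $p$. The stage cost $c(s,a)\ge0$ is the negative of the reward. It is Borel and can be evaluated before an action is applied. Policies may be randomized and history-dependent. Write

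$$C_t=\sum_{k<t}c(S_k,A_k),\qquad C=\lim_{t\to\infty}C_t,$$

$$J(\pi)=\mathbb E^\pi[C],\qquad L_\pi(x)=\mathbb E^\pi[\min\{C,x\}],\qquad J^*=\inf_\pi J(\pi).$$

A *problem* consists of these data, a goal set $\mathbb G$, and a stationary fallback policy $\pi_f$. The expected total cost of $\pi_f$ from state $s$ is $V_f(s)$, and $J_f=J(\pi_f)$.

### 2.2 Goal Set and Goal-Reaching Property

Let $d_{\mathbb G}$ be the distance to $\mathbb G$. Throughout, $c(s,a)\ge\alpha(d_{\mathbb G}(s))$ for a nondecreasing function $\alpha$ that is positive on $(0,\infty)$. Hence every trajectory of finite cost converges to $\mathbb G$.

**Definition 1** (following [1]). A policy has the *$\varepsilon$-improbable goal-reaching property* if $\mathbb P[d_{\mathbb G}(S_t)\to0]\ge1-\varepsilon$ from every initial state.

A problem is *terminating* if $\mathbb G$ is absorbing and cost-free and $c\ge c_{\min}>0$ outside $\mathbb G$. A trajectory of finite cost then enters $\mathbb G$ in finite time.

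### 2.3 Recovery Modulus

For a policy $\pi$ and a budget $x\ge0$, define $\pi^{[x]}$ as follows. It applies the actions proposed by $\pi$ until the first time $\sigma$ at which the proposed action would raise the accumulated cost above $x$. That action is discarded, and $\pi_f$ is applied from time $\sigma$ onward. This event is called a *handover*. When $\pi$ and $\pi^{[x]}$ use the same randomness, a handover occurs exactly when the total cost of $\pi$ exceeds $x$.

**Definition 2.** A continuous nondecreasing function $\varphi:[0,\infty)\to(0,\infty)$ is a *recovery modulus* if $J_f\le\varphi(0)$ and, for all $\pi$ and $x$,

$$\mathbb E\big[V_f(S_\sigma)\mathbf 1\{\sigma<\infty\}\big]\le\varphi(x)\,\mathbb P[\sigma<\infty].$$

The class of problems with recovery modulus $\varphi$ is denoted by $\mathfrak M(\varphi)$.

A sufficient condition is that, under every policy,

$$V_f(S_t)\le\varphi(C_t)\quad\text{almost surely for all }t.\tag{1}$$

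The results are expressed through

$$\kappa=\varphi(0),\qquad I(B)=\int_0^B\frac{dx}{\varphi(x)},\qquad \Gamma(B)=\frac1{1-e^{-I(B)}},\qquad 0<B\le\infty .$$

Thus $\Gamma(\infty)=1$ exactly when $I(\infty)=\infty$. This is Osgood's condition, under which solutions of $\dot x=\varphi(x)$ do not escape to infinity in finite time.

### 2.4 Wrappers and Learners

A *wrapper* assigns a policy $\pi_w$ to a problem, a base policy $\pi_b$, and a critic $\hat v:\mathbb S\to\mathbb R$. It may use all these data except the kernel $p$. The critic is *exact* if $-\hat v$ is the expected cost-to-go of $\pi_b$.

A *learner* chooses a policy for each of a sequence of episodes, each started afresh from $p_0$. It may use the preceding episodes and all problem data except $p$. The cost of episode $n$ is $Z_n$, and $J_n$ is its conditional expectation given the preceding episodes.

The lower bounds below apply to all wrappers and learners in this sense, whether or not they are switching rules.

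## 3. Proposed Approach

### 3.1 Action Selection Mechanism

The base policy receives a random cost budget with distribution function

$$F_B(x)=\frac{e^{I(x)}-1}{e^{I(B)}-1},\qquad 0\le x\le B.$$

> **Algorithm 1: Random-budget wrapper**
>
> **Require:** $\pi_b$, $\pi_f$, $\varphi$, and a cap $B\in(0,\infty)$.
>
> 1. Sample $X$ from $F_B$.
> 2. Execute $\pi_b^{[X]}$.

After sampling $X$, the wrapper needs one cost evaluation, one addition, and one comparison per step. It uses no critic.

### 3.2 Intuition Behind the Mechanism

Suppose that the base policy has spent $x$ and is about to spend $dx$ more. The wrapper pays this increment with probability $1-F_B(x)$. It also starts a recovery, of expected cost at most $\varphi(x)$, with probability $F_B'(x)\,dx$. Direct differentiation gives

$$1-F_B(x)+\varphi(x)F_B'(x)=\Gamma(B),\qquad 0<x<B.\tag{2}$$

Each unit spent by the base policy therefore costs the wrapper at most $\Gamma(B)$ units.

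## 4. The Exact Price at Deployment

The superscript $\mathrm D$ in the labels stands for "deployment."

**Theorem 1.** *Let $\pi_b$ be any policy, and let $\pi_w$ be the policy of Algorithm 1.*

$(\mathrm C_1^{\mathrm D})$ *If $\pi_f$ has the $\varepsilon$-improbable goal-reaching property, then so does $\pi_w$. This holds even if $\varphi$ is not a recovery modulus.*

$(\mathrm C_2^{\mathrm D})$ *On every problem in $\mathfrak M(\varphi)$,*

$$J(\pi_w)\le\Gamma(B)\,L_{\pi_b}(B)\le\Gamma(B)\min\{J(\pi_b),B\}.$$

*Conversely, consider any wrapper whose expected cost on $\mathfrak M(\varphi)$ is at most $\lambda J(\pi_b)$ whenever the critic is exact.*

$(\mathrm C_3^{\mathrm D})$ *If its expected cost on $\mathfrak M(\varphi)$ is at most $\lambda B$ for every base policy and critic, then $\lambda\ge\Gamma(B)$.*

$(\mathrm C_4^{\mathrm D})$ *If it inherits the goal-reaching property of $\pi_f$ on $\mathfrak M(\varphi)$ for every base policy and critic, then $\lambda\ge\Gamma(\infty)$.*

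*Proof.* See Appendix B. ∎

Suppose that a wrapper has relative cost $\lambda$ and worst-case cost $R$. By Claim $(\mathrm C_3^{\mathrm D})$, Algorithm 1 with $B=R/\lambda$ is at least as good in both respects. The pairs $(\Gamma(B),\Gamma(B)B)$ thus form the optimal frontier.

Claim $(\mathrm C_2^{\mathrm D})$ also gives a uniform bound over the infinite horizon. The expected number of times at which $d_{\mathbb G}(S_t)\ge d$ is at most $\Gamma(B)B/\alpha(d)$.

### 4.1 Discussion of the Assumptions

*Existence of a modulus.* Suppose, as in [1], that $\mathbb G$ is compact and that one transition maps bounded sets into bounded sets. Suppose also that $p_0$ has bounded support, $\alpha$ is unbounded, and $V_f$ is bounded on bounded sets. Then $C_t\le x$ confines $S_{t-1}$, and hence $S_t$, to a bounded set depending only on $x$. The supremum of $V_f$ over this set has a continuous nondecreasing majorant, which satisfies (1).

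*Exponentially stabilizing fallback policies.* Let the cost depend only on the state, with $c(S_0)\le c_0$. Suppose that $c(S_{t+1})\le(1+\theta_+)c(S_t)$ under every action, and that $\mathbb E[c(S_{t+1})\mid S_t]\le(1-\theta_-)c(S_t)$ under $\pi_f$, where $\theta_\pm>0$. Then $V_f\le c/\theta_-$ and $c(S_t)\le c_0+\theta_+C_t$. Hence (1) holds with

$$\varphi(x)=\kappa+\gamma x,\qquad \kappa=c_0/\theta_-,\qquad \gamma=\theta_+/\theta_- .$$

The slope $\gamma$ is the ratio of the fastest possible expansion to the certified contraction. In this case $\Gamma(B)-1$ decays as $B^{-1/\gamma}$.

*Saturated fallback policies.* If $\pi_f$ instead reduces $c$ by a fixed amount per step, the same calculation gives a quadratic modulus. Then $\Gamma(\infty)>1$.

## 5. The Exact Price in Learning

Sections 5 and 6 concern terminating problems. The superscript $\mathrm L$ stands for "learning."

Fix a countable library of policies $\pi_1,\pi_2,\dots$ and put

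$$J^\circ=\sup_{B>0}\inf_iL_{\pi_i}(B)\le\inf_iJ(\pi_i).$$

The learner is not given a recovery modulus. It uses only the following bound, which may be arbitrarily crude.

$(\mathrm A_1^{\mathrm L})$ A finite function $\psi$ is known such that $\mathbb E[C^2]\le\psi(x)^2$ under every policy of the form $\pi^{[x]}$, and $\mathbb E[C^2]\le\psi(0)^2$ under $\pi_f$.

Let candidate $0$ be $\pi_f$. Let candidates $1,2,\dots$ enumerate the policies $\pi_i^{[x]}$ with rational $x\ge0$. Using $\psi$, choose $b_r\ge1$ such that $\mathbb E[C^2]\le b_r^2$ for each of the candidates $0,\dots,r$.

> **Algorithm 2: Learning under the fallback policy**
>
> **Require:** the candidates, the bounds $b_r$, and $\delta\in(0,1)$.
>
> The initial incumbent is candidate $0$. For phases $r=1,2,\dots$:
>
> 1. Set $\epsilon_r=\delta/(2rb_r^2)$ and $n_r=\lceil 2^{r+4}(r+1)r^2b_r^2/\delta^3\rceil$.
> 2. Make each episode a test, independently with probability $\epsilon_r$. In the other episodes, execute the incumbent.
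> 3. In the tests, execute candidates $0,\dots,r$ in turn until each has been tested $n_r$ times in this phase.
> 4. Make the candidate with the smallest mean test cost the incumbent.

**Theorem 2.** *Under Assumption $(\mathrm A_1^{\mathrm L})$, Algorithm 2 satisfies the following claims.*

$(\mathrm C_1^{\mathrm L})$ *Almost surely, every episode reaches $\mathbb G$. With probability at least $1-\delta$, the bound $J_n\le J_f+\delta$ holds for all $n$.*

$(\mathrm C_2^{\mathrm L})$ *For every recovery modulus $\varphi$ of the problem, almost surely,*

$$\lim_{n\to\infty}J_n=\lim_{n\to\infty}\frac1n\sum_{\tau\le n}Z_\tau\le\min\{J_f,\ \Gamma(\infty)J^\circ\}.$$

*Conversely, fix any $\varphi$, any $\lambda<\Gamma(\infty)$, and any learner.*

$(\mathrm C_3^{\mathrm L})$ *There is a terminating problem in $\mathfrak M(\varphi)$ with three actions, satisfying $(\mathrm A_1^{\mathrm L})$ with $\psi(x)=x+\varphi(x)$, such that $J_f\ge\lambda J^*>0$ and, almost surely,*

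$$J_n=J_f\ \text{ for all }n,\qquad \liminf_{n\to\infty}\frac1n\sum_{\tau\le n}Z_\tau\ge J_f .$$

*Proof.* See Appendix C. ∎

On the problem in Claim $(\mathrm C_3^{\mathrm L})$, the learner never improves on the fallback policy at all.

To compare Claim $(\mathrm C_2^{\mathrm L})$ with the optimum over all policies, call a terminating problem *regular* if one of the following conditions holds:

1. $\mathbb A$ is finite.
2. $\mathbb S=\mathbb R^{d_s}$, $\mathbb A$ is convex, and $\mathbb G$ is open. Outside $\mathbb G$, the cost and the kernel agree with a continuous function and a weakly continuous kernel on $\mathbb S\times\mathbb A$.

The *network library* consists of the feedback laws $P_{\mathbb A}\circ g$, where $g$ is a ReLU network with rational weights and $P_{\mathbb A}$ is a Borel nearest-point map onto $\mathbb A$.

**Proposition 1.** *For a regular problem with $J^*<\infty$, the network library satisfies $J^\circ\le J^*$.*

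*Proof.* See Appendix C. ∎

**Corollary 1.** *Fix $\varphi$ and a function $\psi(x)\ge x+\varphi(x)$. Consider the regular problems in $\mathfrak M(\varphi)$ that satisfy $(\mathrm A_1^{\mathrm L})$. A learner whose average cost converges almost surely to $J^*$ on all these problems exists if and only if*

$$\int_0^\infty\frac{dx}{\varphi(x)}=\infty .$$

*In that case, Algorithm 2 with the network library is such a learner.*

*Proof.* Sufficiency follows from Claim $(\mathrm C_2^{\mathrm L})$, Proposition 1, and $J_n\ge J^*$. Necessity follows from Claim $(\mathrm C_3^{\mathrm L})$ with $\lambda\in(1,\Gamma(\infty))$. ∎

**Remark 1 (Phasing out the fallback policy).** Suppose that the integral in Corollary 1 diverges. Add the indicator of a handover to each test cost, replace $b_r$ by $b_r+1$, and exclude candidate $0$ from step 4. Then $J_n\to J^*$ still holds, and the handover probability tends to zero, as shown in Appendix C. The selected networks therefore reach the goal unaided with probability tending to one. This variant gives up the bound $J_n\le J_f+\delta$ in the early phases.

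## 6. Minimax Regret

Let $\pi_1,\dots,\pi_N$ be arbitrary policies, such as checkpoints of RL training runs. They need not reach the goal or have finite cost. The regret of a learner after $n$ episodes is

$$\mathrm{Reg}_n=\sum_{\tau\le n}\mathbb E[Z_\tau]-n\min_{i\le N}J(\pi_i).$$

Define a continuous nonincreasing function $w$ and its running mean $\bar w$ by

$$w(z)=1\ \ (0\le z\le\kappa),\qquad w(x+\varphi(x))=e^{-I(x)}\ \ (x\ge0),\qquad \bar w(M)=\frac1M\int_0^Mw(z)\,dz.$$

For real $N>0$, let $M(n,N)$ be the unique positive solution of $NM=n\kappa\,\bar w(M)$, and put

$$\Psi(n,N)=N\,M(n,N).$$

The algorithm below assigns to each run of Algorithm 1 an observable *score* $Y$. The score equals the episode cost if no handover occurs, and $X+\varphi(X)$ otherwise.

> **Algorithm 3: Selection among wrapped policies**
>
> **Require:** $\pi_1,\dots,\pi_N$, $\pi_f$, $\varphi$, and $n$.
>
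> 1. Put $N'=N\log^2(en)$. If $N'\ge n$, execute $\pi_f$ in all episodes.
> 2. Otherwise, let $D$ be the least integer with $M:=2^D\kappa\ge M(n,N')$. Define $B_j$ by $B_j+\varphi(B_j)=2^j\kappa$, and put $\eta=1/(2M)$.
> 3. Arm $0$ executes $\pi_f$ and has score $\kappa$. Arm $(i,j)$, for $i\le N$ and $1\le j\le D$, executes Algorithm 1 with base policy $\pi_i$ and cap $B_j$. Let $q_1$ be uniform on the arms.
> 4. In episode $\tau$, sample an arm $k_\tau$ from $q_\tau$, observe its score $Y_\tau$, and set
>
> $$\ell_\tau=Y_\tau+\frac{Y_\tau^2}{M},\qquad \hat\ell_\tau(k)=\frac{\ell_\tau\mathbf 1\{k=k_\tau\}}{q_\tau(k)},\qquad \frac1{q_{\tau+1}(k)}=\frac1{q_\tau(k)}+\eta\hat\ell_\tau(k)-\nu_\tau .$$
>
> Here $\nu_\tau$ is the unique number that makes $q_{\tau+1}$ a positive probability vector.

The superscript $\mathrm R$ stands for "regret."

**Theorem 3.** *Fix any $\varphi$ and integers $n\ge N\ge2$.*

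$(\mathrm C_1^{\mathrm R})$ *On every terminating problem in $\mathfrak M(\varphi)$ and for any $N$ policies, Algorithm 3 reaches $\mathbb G$ almost surely in every episode and satisfies*

$$\mathrm{Reg}_n\le11\,\Psi\big(n,N\log^2(en)\big)\le11\log^2(en)\,\Psi(n,N).$$

$(\mathrm C_2^{\mathrm R})$ *For every learner, there are a finite terminating problem in $\mathfrak M(\varphi)$ and $N$ stationary policies for which*

$$\mathrm{Reg}_n\ge\Psi(n,N)/128 .$$

*Proof.* See Appendix D. ∎

For $\varphi(x)=\kappa+\gamma x$ with $\gamma>0$, one has $w(z)=\big(\frac{\kappa+\gamma z}{(1+\gamma)\kappa}\big)^{-1/\gamma}$ for $z\ge\kappa$. Solving the equation for $M(n,N)$ in this and other cases gives the following rates, with constants depending on $\varphi$.

| Recovery modulus $\varphi(x)$ | $\Gamma(\infty)$ | Order of $\Psi(n,N)$ |
|---|---|---|
| $\kappa+\gamma x$, $\ 0\le\gamma<1$ | $1$ | $\sqrt{Nn}$ |
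| $\kappa+x$ | $1$ | $\sqrt{Nn\log(en/N)}$ |
| $\kappa+\gamma x$, $\ \gamma>1$ | $1$ | $N^{1/(\gamma+1)}n^{\gamma/(\gamma+1)}$ |
| $(x+e)\log(x+e)$ | $1$ | $n/\log(en/N)$ |
| $(1+x)^2$ | $e/(e-1)$ | $n$ |

For fixed $N$, both $\Psi(n,N)/n$ and $\Psi(n,N\log^2(en))/n$ converge to $\kappa e^{-I(\infty)}$. The minimax regret is therefore sublinear exactly under Osgood's condition.

## 7. Conclusion, Limitations, and Future Work

### 7.1 Conclusion

The worst-case price of a goal-reaching guarantee is determined by the growth of the recovery cost. A random budget attains the optimal cost ratio, and neither an exact critic nor unlimited training improves it. The same growth determines whether optimal behavior can be learned and how fast a good policy can be selected.

### 7.2 Limitations

The results concern undiscounted nonnegative costs, and the learning results assume episodic resets. The lower bounds are worst-case statements over $\mathfrak M(\varphi)$, so known structure in a particular plant may permit better guarantees. Algorithm 2 is an asymptotic construction and is not claimed to be efficient. The bounds in Theorem 3 differ by a factor of order at most $\log^2(en)$. State constraints are not treated.

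### 7.3 Future Work

Natural next questions are the removal of this logarithmic gap, regret bounds that adapt to an unknown modulus, and an analogous criterion for average cost along a single trajectory.

## Appendix A. Technical Preliminary Results

### A.1 The Budget Identity

Let $C$ be the total cost of a policy $\pi$. Since $C_\sigma\le x$ at a handover, the strong Markov property and Definition 2 give

$$J(\pi^{[x]})\le U_\pi(x):=L_\pi(x)+\varphi(x)\,\mathbb P[C>x].\tag{3}$$

Let $X$ have distribution function $F_B$ and be independent of $C$. The score of Algorithm 1 is

$$Y=\min\{C,X\}+\varphi(X)\mathbf 1\{C>X\}.$$

**Lemma 1.** *For $0\le y\le B$,*

$$\mathbb E\Big[(\min\{C,X\}-y)^++\varphi(X)\mathbf 1\{y<X<C\}\Big]=\Gamma(B)\big(L_\pi(B)-L_\pi(y)\big).$$

*In particular, $\mathbb E[Y]=\mathbb E[U_\pi(X)]=\Gamma(B)L_\pi(B)$.*

*Proof.* By independence and Fubini's theorem, the left-hand side equals

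$$\int_y^B\mathbb P[C>x]\,\big(1-F_B(x)+\varphi(x)F_B'(x)\big)\,dx .$$

Apply (2) and $L_\pi(x)=\int_0^x\mathbb P[C>z]\,dz$. The last statement is the case $y=0$. ∎

### A.2 Ladders

All lower bounds use one construction. Fix $h\in(0,\kappa/2]$, and put $x_j=jh$ and $W_j=\varphi(x_j)$. A *ladder* has an absorbing cost-free goal, levels $j=0,1,\dots$, and one repair state for each level. It starts at level $0$ and evolves as follows.

- Every action at level $j$ costs $h$.
- An *advancing* action leads to level $j+1$ with probability $p_j$, and to the goal otherwise.
- A *retreating* action leads to repair state $j$. There, every action costs $W_j-h$ and leads to the goal.

The fallback policy always retreats. The states are embedded in $\mathbb R$ by placing the goal at $0$, level $j$ in $[j+1,j+2)$, and repair state $j$ at $-j-1$.

At level $j$, one has $C_t=x_j$ and $V_f=W_j$. At repair state $j$, one has $C_t=x_{j+1}$ and $V_f=W_j-h$. Hence every ladder is terminating and satisfies (1), whatever the probabilities $p_j$ are.

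The *balanced ladder* has $p_j=(W_j-h)/W_{j+1}$. For this ladder put

$$Q_j=\prod_{k<j}p_k,\qquad u_j=\prod_{k<j}(1-h/W_k).$$

Since $Q_{j+1}W_{j+1}=Q_j(W_j-h)$,

$$Q_jW_j=\kappa u_j,\qquad h\sum_{k<j}Q_k=\kappa(1-u_j).\tag{4}$$

In particular $Q_j\to0$, so every policy reaches the goal almost surely. Always advancing has expected cost $\kappa(1-u_\infty)$.

Monotonicity of $\varphi$ gives $I(x_j)\le\sum_{k<j}h/W_k\le I(x_j)+h/\kappa$. Each term of this sum is at most $h/\kappa$. It follows that

$$\sup_{0\le j\le\infty}\big|u_j-e^{-I(x_j)}\big|\to0\qquad\text{as }h\to0.\tag{5}$$

**Lemma 2.** *On the balanced ladder, $C_t+V_f(S_t)$ is a martingale under every policy. Let $R_m$ be the event that level $m$ is reached. Then*

$$\kappa\big(1-\mathbb P[R_m]/Q_m\big)\le\mathbb E\big[C\,\mathbf 1_{R_m^c}\big]\le\kappa .\tag{6}$$

*Consequently, $J(\pi)\le\kappa$ for every policy, with equality if $\mathbb P[R_m]/Q_m\to0$.*

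*Proof.* The martingale property follows from $h+p_jW_{j+1}=W_j=h+(W_j-h)$. Stop the martingale on reaching level $m$ or the goal, which happens by time $m+1$. This gives

$$\mathbb E\big[C\,\mathbf 1_{R_m^c}\big]+(x_m+W_m)\,\mathbb P[R_m]=\kappa .$$

For the policy that always advances, this identity implies $(x_m+W_m)Q_m\le\kappa$. Substitution gives (6). The last statement follows by monotone convergence. ∎

## Appendix B. Proof of Theorem 1

*Claim $(\mathrm C_1^{\mathrm D})$.* If no handover occurs, the total cost is at most $B$, so the trajectory converges to $\mathbb G$. If a handover occurs, the strong Markov property bounds the conditional probability of nonconvergence by $\varepsilon$.

*Claim $(\mathrm C_2^{\mathrm D})$.* Integrate (3) over $X$ and apply Lemma 1.

The remaining claims use ladders with one state per level, one advancing action, and one retreating action. The base policy always advances. For a fixed $h$, these ladders differ only in their kernels. Given the same critic, a wrapper therefore produces the same policy on all of them.

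Only one history leads to level $j$. The policy is thus described by the law of the level $T\in\{0,1,\dots,\infty\}$ at which it retreats unless the goal is reached first. This law does not depend on the kernel.

*Claim $(\mathrm C_3^{\mathrm D})$.* Let $h=B/m$ with $m$ large. Let $\tilde C$ be the cost of always advancing on the balanced ladder, so that $\mathbb P[\tilde C>B]=Q_m$. Consider two ladders.

- In ladder I, the probabilities $p_j$ are chosen so that the cost of always advancing has the law of $\tilde C$ given $\tilde C\le B$, with $p_j=0$ for $j\ge m-1$.
- In ladder II, $p_j=1$ for all $j$.

Supply both with the critic that is exact for ladder I. Choose ladder II with probability $Q_m$ and ladder I otherwise. In this mixture, always advancing reaches level $j$ with probability $Q_{\min\{j,m\}}$.

By (4), retreating at a level $j\le m$ has expected cost $h\sum_{k<j}Q_k+Q_jW_j=\kappa$. Retreating at a level $j>m$ costs at least $h\sum_{k<m}Q_k+Q_mW_m=\kappa$. Never retreating has infinite expected cost. The two guarantees of the wrapper therefore imply

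$$\kappa\le\lambda\,\mathbb E\big[\tilde C\,\mathbf 1\{\tilde C\le B\}\big]+\lambda BQ_m=\lambda\,\mathbb E[\min\{\tilde C,B\}]=\lambda\kappa(1-u_m).$$

Letting $m\to\infty$ and using (5) gives $\lambda\ge\Gamma(B)$.

*Claim $(\mathrm C_4^{\mathrm D})$.* Supply the critic that is exact for the balanced ladder. On ladder II, the fallback policy surely reaches the goal from every state. The wrapper inherits this property, so $T<\infty$ almost surely.

On the balanced ladder, it follows that $\mathbb P[R_m]/Q_m=\mathbb P[T\ge m]\to0$. By Lemma 2, the wrapper has expected cost $\kappa$. The base policy has expected cost $\kappa(1-u_\infty)$, so $\lambda\ge1/(1-u_\infty)$. Letting $h\to0$ and using (5) gives $\lambda\ge\Gamma(\infty)$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

### C.1 Guarantees of Algorithm 2

Let $\mu_k$ be the expected cost of candidate $k$, and put $\mu^*=\inf_k\mu_k$.

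*Claim $(\mathrm C_1^{\mathrm L})$.* Every candidate has finite expected cost. Hence, almost surely, every episode reaches $\mathbb G$ and every phase ends.

Let $E_r$ be the event that all $r+1$ sample means of phase $r$ are within $\delta/(4r)$ of their expectations. Chebyshev's inequality gives

$$\mathbb P[E_r^c]\le(r+1)\frac{16r^2b_r^2}{\delta^2n_r}\le\delta2^{-r}.$$

On $E_r$, every episode $n$ of phase $r+1$ satisfies

$$J_n\le\min_{k\le r}\mu_k+\frac{\delta}{2r}+\epsilon_{r+1}b_{r+1}\le\min_{k\le r}\mu_k+\frac\delta r.\tag{7}$$

In phase $1$, one has $J_n\le J_f+\delta/2$. Since $\mu_0=J_f$, a union bound proves the claim.

*Claim $(\mathrm C_2^{\mathrm L})$.* By the Borel–Cantelli lemma, (7) holds almost surely for all large $r$. Every episode executes a candidate, so $J_n\ge\mu^*$. Hence $J_n\to\mu^*$.

In phase $r+1$, the conditional second moment of $Z_n$ is at most $b_r^2+\epsilon_{r+1}b_{r+1}^2\le2b_r^2$, and $n>n_r$. The conditional variances of $Z_n/n$ in this phase therefore sum to at most $2b_r^2/n_r\le2^{-r}$. The martingale $\sum_n(Z_n-J_n)/n$ is thus bounded in $L^2$ and converges almost surely. Kronecker's lemma gives $\frac1n\sum_{\tau\le n}Z_\tau\to\mu^*$.

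It remains to bound $\mu^*$. Clearly $\mu^*\le J_f$. The function $U_{\pi_i}$ in (3) is right-continuous, so its infimum over rational budgets equals its infimum over all budgets. By Lemma 1,

$$\mu^*\le\inf_xU_{\pi_i}(x)\le\Gamma(B)L_{\pi_i}(B)\qquad\text{for all }i\text{ and }B.$$

Taking the infimum over $i$ and letting $B\to\infty$ gives $\mu^*\le\Gamma(\infty)J^\circ$. ∎

*Proof of Remark 1.* By Proposition 1, for $B\ge1$ there is an index $i$ with $L_{\pi_i}(B)\le J^*+1/B$. For $0<y\le B$, Algorithm 1 applied to $\pi_i$ hands over with probability at most $F_B(y)+(J^*+1)/y$.

Since $I(\infty)=\infty$, one has $F_B(y)\to0$ and $\Gamma(B)\to1$ as $B\to\infty$. Now let $y\to\infty$ and pass to rational budgets as above. The infimum over candidates of expected cost plus handover probability is therefore $J^*$. The preceding proof shows that the conditional mean of the penalized cost converges to $J^*$. Since $J_n\ge J^*$, the handover probability tends to zero. ∎

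### C.2 The Lower Bound

*Claim $(\mathrm C_3^{\mathrm L})$.* By (5), choose $h$ such that $\lambda(1-u_\infty)\le1$. Let $l_n$ be the largest integer $l\ge0$ with $x_{2l}+W_{2l}\le\kappa n^{1/4}$. Then $l_n\to\infty$.

Take the balanced ladder and let each level consist of finitely many states. Level $j$ is given at least $2n$ states for every $n$ with $l_n\le j$. This is possible because there are only finitely many such $n$. On arrival at a level, the state is uniform on that level.

The actions are $0$, $1$, and $2$. Each level state $s$ has a key $\chi(s)\in\{1,2\}$. Action $\chi(s)$ advances and the other two actions retreat. The fallback policy plays $0$.

For every $\chi$, this problem belongs to $\mathfrak M(\varphi)$, and Lemma 2 applies to it. Moreover, $J_f=\kappa$ and $h\le J^*\le\kappa(1-u_\infty)$, so $J_f\ge\lambda J^*$. (It suffices to treat $\lambda>0$.) Under $\pi^{[x]}$ the total cost is surely at most $x+\varphi(x)$, which gives $(\mathrm A_1^{\mathrm L})$.

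Draw the keys independently and uniformly. Let $\mathcal F_{n-1}$ be the history before episode $n$. Each earlier episode visited at most one state per level. At a level $j\ge l_n$, the state encountered in episode $n$ is therefore new with conditional probability at least $1/2$. The key of a new state is independent of all previous observations. Hence the learner chooses the advancing action with conditional probability at most $3/4$, and

$$\mathbb P[R_m\mid\mathcal F_{n-1}]\le Q_m(3/4)^{m-l_n},\qquad m\ge l_n,$$

where $R_m$ refers to episode $n$. Apply (6) conditionally on $(\chi,\mathcal F_{n-1})$ and then average over $\chi$. This gives

$$\mathbb E\big[Z_n\mathbf 1_{R_m^c}\mid\mathcal F_{n-1}\big]\ge\kappa\big(1-(3/4)^{m-l_n}\big).\tag{8}$$

Letting $m\to\infty$ yields $\mathbb E[Z_n]\ge\kappa$. On the other hand, $J_n=\mathbb E[Z_n\mid\chi,\mathcal F_{n-1}]\le\kappa$ by Lemma 2. Thus $J_n=\kappa$ almost surely.

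Next take $m=2l_n$ and put $Z_n'=Z_n\mathbf 1_{R_m^c}$. Then $0\le Z_n'\le\kappa n^{1/4}$, so $\sum_n\mathbb E[(Z'_n)^2]/n^2<\infty$. The martingale argument of Appendix C.1, together with (8), gives

$$\liminf_{n\to\infty}\frac1n\sum_{\tau\le n}Z_\tau\ge\liminf_{n\to\infty}\frac1n\sum_{\tau\le n}\mathbb E[Z'_\tau\mid\mathcal F_{\tau-1}]\ge\kappa\quad\text{almost surely.}$$

By Fubini's theorem, both conclusions hold almost surely for almost every fixed $\chi$. Any such $\chi$ defines the required problem. ∎

### C.3 Proof of Proposition 1

Two standard facts about Borel models with nonnegative costs are used [19, Chapters 7 and 9]. First, the optimal cost-to-go $V^*$ is universally measurable and solves Bellman's equation. Second, for every $\zeta>0$ there is a universally measurable feedback law $\bar\pi$ that attains the infimum in this equation within $\zeta$ at every state.

Take $\zeta<c_{\min}$. Summing the resulting inequality over the steps outside $\mathbb G$ shows that, under $\bar\pi$,

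$$\mathbb E[C_t]\le J^*+\zeta\,\mathbb E\big[\#\{k<t:S_k\notin\mathbb G\}\big]\le J^*+(\zeta/c_{\min})\,\mathbb E[C_t].$$

The middle expression is finite. Hence $J(\bar\pi)\le J^*/(1-\zeta/c_{\min})$.

Fix $B$ and put $H=\lceil B/c_{\min}\rceil$, so that $\min\{C,B\}=\min\{C_H,B\}$. By Lusin's theorem, there is a compact set $K$ on which $\bar\pi$ is continuous and which, under $\bar\pi$, contains $S_0,\dots,S_{H-1}$ with probability at least $1-\zeta$. Every feedback law $\pi$ that agrees with $\bar\pi$ on $K$ then satisfies

$$L_\pi(B)\le J(\bar\pi)+\zeta B.\tag{9}$$

Extend $\bar\pi|_K$ to a continuous map $g:\mathbb R^{d_s}\to\mathbb R^{d_a}$. ReLU networks are dense in the continuous functions on every compact set [20]. Hence there are networks $g_k$ with rational weights that converge to $g$ locally uniformly.

If $\mathbb A$ is finite, then $P_{\mathbb A}\circ g_k=\bar\pi$ on $K$ for large $k$, and (9) applies.

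In the second regular case, $\pi_k=P_{\mathbb A}\circ g_k$ converges locally uniformly to the continuous law $\pi=P_{\mathbb A}\circ g$, which satisfies (9). Run the weakly continuous kernel without absorption. If $s_k\to s$, then $p(\cdot\mid s_k,\pi_k(s_k))$ converges weakly to $p(\cdot\mid s,\pi(s))$. By induction on $t$, the laws of $(S_t,A_t)_{t<H}$ under $\pi_k$ converge weakly to the law under $\pi$. The functional

$$\min\Big\{B,\ \sum_{t<H}c(S_t,A_t)\,\mathbf 1\{S_0,\dots,S_t\notin\mathbb G\}\Big\}$$

is bounded, and it is upper semicontinuous because $\mathbb G$ is open. The portmanteau theorem gives $\limsup_kL_{\pi_k}(B)\le L_\pi(B)$.

In both cases, letting $\zeta\to0$ proves $\inf_iL_{\pi_i}(B)\le J^*$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The Upper Bound

The main step shows that the cap with the smallest mean score also has a small second moment, whatever the cost distribution of the policy.

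**Lemma 3.** *For every $i$, one of the arms $0,(i,1),\dots,(i,D)$ has a score $Y$ satisfying*

$$\mathbb E[Y]\le J(\pi_i)+\kappa w(M),\qquad \mathbb E[Y^2]\le4\kappa M\bar w(M).$$

*Proof.* Write $L=L_{\pi_i}$ and $M_j=2^j\kappa$. By Lemma 1, the mean scores of these arms are $f_0=\kappa$ and $f_j=L(B_j)/(1-w(M_j))$ for $1\le j\le D$. Let $j^*$ minimize $f_j$, put $f^*=f_{j^*}\le\kappa$, and let $Y$ be the score of that arm. Minimality gives

$$f^*-L(B_j)\le f^*w(M_j)\le\kappa w(M_j),\qquad 1\le j\le D.\tag{10}$$

The case $j=D$ proves the first bound.

For the second bound, it suffices to show that

$$\mathbb E[(Y-z)^+]\le\kappa\,w(z/2)\qquad\text{for all }z\ge0.\tag{11}$$

For $z\le2\kappa$, this follows from $\mathbb E[Y]\le\kappa$. For $z\ge M_{j^*}$, the left-hand side is zero. It remains to consider $M_j\le z\le M_{j+1}$ with $1\le j<j^*$. If $X\le B_j$, then $Y\le M_j\le z$. Since also $z\ge B_j$,

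$$(Y-z)^+\le(\min\{C,X\}-B_j)^++\varphi(X)\mathbf 1\{B_j<X<C\}.$$

Lemma 1, the inequality $\Gamma\ge1$, and (10) now give

$$\mathbb E[(Y-z)^+]\le\Gamma(B_{j^*})\big(L(B_{j^*})-L(B_j)\big)\le f^*-L(B_j)\le\kappa w(M_j)\le\kappa w(z/2).$$

This proves (11). Since $Y\le M$,

$$\mathbb E[Y^2]=2\int_0^M\mathbb E[(Y-z)^+]\,dz\le4\kappa\int_0^{M/2}w(z)\,dz\le4\kappa M\bar w(M).\qquad∎$$

*Claim $(\mathrm C_1^{\mathrm R})$.* By (3) and $J_f\le\kappa$, the expected cost of each arm is at most its mean score. In particular it is finite, so every episode reaches $\mathbb G$ almost surely.

If $N'\ge n$, then $\mathrm{Reg}_n\le n\kappa=\Psi(n,N')$. Assume from now on that $N'<n$.

Let $\mathcal B(q',q)=\sum_k\big(q'(k)/q(k)-1-\log(q'(k)/q(k))\big)$ be the Bregman divergence of the log-barrier. The update rule gives, for every positive probability vector $q$,

$$\eta\langle q_{\tau+1}-q,\hat\ell_\tau\rangle=\mathcal B(q,q_\tau)-\mathcal B(q,q_{\tau+1})-\mathcal B(q_{\tau+1},q_\tau).$$

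Put $z=\eta\ell_\tau\ge0$ and $y=q_{\tau+1}(k_\tau)/q_\tau(k_\tau)$. Then

$$\eta\langle q_\tau-q_{\tau+1},\hat\ell_\tau\rangle-\mathcal B(q_{\tau+1},q_\tau)\le z(1-y)-(y-1-\log y)\le z-\log(1+z)\le\frac{z^2}2,$$

where the second inequality follows by maximizing over $y>0$. Add the last two relations, sum over $\tau$, and use $\langle q_\tau,\hat\ell_\tau\rangle=\ell_\tau$. This yields

$$\sum_{\tau\le n}\Big(\ell_\tau-\frac\eta2\ell_\tau^2\Big)\le\sum_{\tau\le n}\langle q,\hat\ell_\tau\rangle+\frac{\mathcal B(q,q_1)}\eta.\tag{12}$$

Since $Y_\tau\le M$, one has $\ell_\tau\le2Y_\tau$ and $\frac\eta2\ell_\tau^2\le Y_\tau^2/M$. The left-hand side of (12) is therefore at least $\sum_\tau Y_\tau$.

Let $k^*$ be the arm that Lemma 3 provides for the best of the $N$ policies. Since $w\le\bar w$, its mean loss is at most $\min_iJ(\pi_i)+5\kappa\bar w(M)$. Let $K=ND+1$ be the number of arms. Take $q$ to be the mixture of the point mass at $k^*$, with weight $1-1/n$, and $q_1$, with weight $1/n$. Then $\mathcal B(q,q_1)\le K\log n$.

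Each $\hat\ell_\tau(k)$ is unbiased for the mean loss of arm $k$, and all losses are at most $2M$. Taking expectations in (12) gives

$$\mathrm{Reg}_n\le5n\kappa\bar w(M)+2M(1+K\log n).$$

By construction, $M(n,N')\le M\le2M(n,N')\le n\kappa$. The first term is thus at most $5\Psi(n,N')$. Moreover, $D\le\log_2n$ and $N\ge2$, so the second term is at most $3MN\log^2(en)\le6\Psi(n,N')$. This proves the first inequality of the claim. The second holds because $M(n,N)$ is nonincreasing in $N$. ∎

### D.2 The Lower Bound

*Claim $(\mathrm C_2^{\mathrm R})$.* Put $M=4M(n,N)$. Since $n\ge N$, one has $M\ge4\kappa$. The function $\bar w$ is nonincreasing and $z\bar w(z)$ is nondecreasing, so

$$\Psi(n,N)/4\le n\kappa\bar w(M)\le NM/4.\tag{13}$$

*Step 1: the reference ladder.* Define $B$ by $B+\varphi(B)=M$, and let $h=B/m$. Cut the balanced ladder at level $m$ by making all actions retreat there. By the martingale property, every policy now has expected cost $\kappa$.

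Let $Y\in[0,M]$ be the cost of always advancing. Summing the variances of the martingale increments and using (4) gives

$$\operatorname{Var}Y=\sum_{j<m}Q_j\,p_j(1-p_j)W_{j+1}^2=\kappa\sum_{j<m}u_{j+1}\,(h+W_{j+1}-W_j).$$

By (5), this Riemann–Stieltjes sum converges to $\kappa\int_\kappa^Mw(z)\,dz$ as $m\to\infty$.

If $x+\varphi(x)\le2\kappa$, then $x\le\kappa$ and $I(x)\le1$. Thus $w\ge1/e$ on $[\kappa,2\kappa]$, which implies $\int_\kappa^Mw\ge M\bar w(M)/(e+1)$. Since $2(e+1)<8$, a sufficiently large $m$ ensures that

$$\Delta:=\frac{\operatorname{Var}Y}{2M}\quad\text{satisfies}\quad\frac{\kappa\bar w(M)}8\le\Delta\le\kappa\bar w(M).\tag{14}$$

*Step 2: the tilted ladder.* Put $\xi=(Y-\kappa)/(2M)$, so that $|\xi|\le1/2$ and $\mathbb E[\xi]=0$. Multiply the law of $Y$ by the density $1-\xi$. The new law has the same support and is realized by a ladder with other probabilities $p_j$. Its mean is $\kappa-\Delta$. The Kullback–Leibler divergence of the original law from the new law is

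$$-\mathbb E[\log(1-\xi)]\le\mathbb E[\xi+\xi^2]=\frac{\Delta}{2M}.\tag{15}$$

Level $j$ is reached exactly when $Y>x_j$. The density is decreasing in $Y$, so the tilted mean of $Y$ given $Y>x_j$ is at most the original conditional mean $x_j+W_j$. The latter is the total cost of retreating at level $j$. Always advancing is therefore optimal on the tilted ladder, and every policy on it costs at least $\kappa-\Delta$.

*Step 3: hiding the tilted ladder.* Join $N$ copies of the reference ladder at level $0$. Action $i\in\{1,\dots,N\}$ advances into and along copy $i$. Every other action in that copy retreats, and action $0$ retreats everywhere. Let $\pi_i$ always play $i$.

Call this problem $0$. In problem $i$, replace copy $i$ by the tilted ladder. All these problems are finite, belong to $\mathfrak M(\varphi)$, and differ only in their kernels.

Let $T_i$ be the number of episodes whose first action is $i$. Some index $i$ satisfies $\mathbb E_0[T_i]\le n/N$. The observations in such an episode are a function of one fresh sample of $Y$ and the learner's own choices. By the chain rule, the data-processing inequality, and (13)–(15), the laws of the complete interaction satisfy

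$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac nN\cdot\frac\Delta{2M}\le\frac18 .$$

Pinsker's inequality gives $\mathbb E_i[T_i]\le n/N+n/4\le3n/4$.

In problem $i$, one has $J(\pi_i)=\kappa-\Delta$. An episode that starts with action $i$ has expected cost at least $\kappa-\Delta$, and every other episode has expected cost $\kappa$. By (13) and (14),

$$\mathrm{Reg}_n\ge\Delta\big(n-\mathbb E_i[T_i]\big)\ge\frac{n\Delta}4\ge\frac{n\kappa\bar w(M)}{32}\ge\frac{\Psi(n,N)}{128}.\qquad∎$$
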